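\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Av}{Av}

\title{Near-Optimal Regret for Hidden Bandits\\ at Every Recovery Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hidden bandit problem, a player can only keep or leave its current arm and never sees which arm it holds. It competes with a fixed reference arm, while an adaptive adversary controls a decoy. An attempt to leave the decoy succeeds with probability $p$. Feige, Koren and Tennenholtz introduced the problem in 2014. Their bounds leave a gap for constant $p$, and their upper bound is trivial for $p\le1/\sqrt{\log T}$. We determine the minimax regret for every $2/T\le p\le1/2$, up to a power of $\log\log T$. It is
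\[
T\sqrt{\log(2/p)}\,(\log T)^{-1+\alpha/2},\qquad \alpha=\log(2/p)/\log T .
\]
In particular, when $p$ is polynomially small in $T$, the exponent of $\log T$ varies continuously with the exponent of $p$. Our algorithm also achieves sublinear bandit regret against any class of finite-state policies with $T^{1-\Omega(1)}$ states in total.
\end{abstract}

\section{Introduction}

Bandit algorithms can compete with a large class of policies, provided that the advice of each policy is available in every round \citep{auer2002}. This assumption fails for policies that have an internal state and update it from their own rewards. A learner that deviates from such a policy once no longer knows its state. To follow it again, the learner must guess the state, and it is not told whether the guess was right.

\citet{feige2017} isolated this difficulty as the \emph{hidden bandit problem}. A reference arm stands for following the best policy in the correct state, a decoy arm stands for everything else, and $p$ is the probability of recovering the reference. They proved an upper bound of $O(p^{-1/2}T\log\log T/\log^{1/4}T)$ and, for $p=1/2$, a lower bound of $\Omega(T/\log^{3/2}T)$. They left the gap open, and we know of no published improvement.

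The gap is widest in the dependence on $p$. A class with $N$ states corresponds to $p\approx1/N$, so the known guarantee is useful only for $N\ll\sqrt{\log T}$. This raises the question: \emph{what is the minimax regret as a function of both the horizon and the recovery probability?}

\paragraph{Our study.}
We answer this question up to a power of $\log\log T$. Table~\ref{tab:rate} compares the rates. Our contributions are the following.
\begin{enumerate}
\item \emph{One rate for all recovery probabilities:} We prove nearly matching bounds throughout $2/T\le p\le1/2$. Unless $p$ is close to polynomially small, the price of small $p$ is $\sqrt{\log(1/p)}$.
\item \emph{A continuously varying exponent:} For $p=T^{-\alpha}$, the regret is $T/(\log T)^{(1-\alpha)/2+o(1)}$. The extra loss arises because the decoy can choose \emph{when} the player comes to trust it.
\item \emph{Large classes of stateful policies:} Sublinear regret is possible with $T^{1-c}$ states, for every $c>0$.
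\item \emph{An induction on regret and recovery together:} We show that an adversary can keep our regret high only by making it likely that we finish on the reference arm.
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{c||c|c|c}
Regime & Previous upper & Previous lower & Ours (both bounds)\\ \hline
$p=1/2$ & $T/\log^{1/4}T$ & $T/\log^{3/2}T$ & $T/\log T$\\
$p=e^{-(\log T)^\beta}$ & $T$ & -- & $T/(\log T)^{1-\beta/2}$\\
$p=T^{-\alpha}$ & $T$ & -- & $T/(\log T)^{(1-\alpha)/2}$
\end{tabular}
\caption{Regret in the hidden bandit problem for fixed $\alpha,\beta\in(0,1)$, omitting powers of $\log\log T$. The previous bounds are from \citet{feige2017}.}
\label{tab:rate}
\end{table}

\subsection{Related Works}

\paragraph{Hidden bandits}
The model and its connection to stateful policies are due to \citet{feige2017}. They also obtained the rate $\Theta(T/\log T)$ under two simultaneous restrictions: the player forgets everything at each switch, and the decoy equals the reference minus a constant. We impose neither.

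\paragraph{Multi-scale arguments}
A bounded sequence cannot fluctuate much at many time scales. This principle underlies the local repetition lemma of \citet{feige2017} and work on selective prediction \citep{drucker2013,qiao2019}. Our Lemma~\ref{lem:energy} is another form of it. For bandits with switching costs, \citet{gan2026} compares observations on the two sides of a switch with equal weight on every scale, and our tests use the same kind of weighting. One of our lower bounds uses the multi-scale random walk of \citet{dekel2014}, as does the lower bound of \citet{feige2017}.

\paragraph{Tests and restarts}
Randomly scheduled experiments of many lengths, combined with tests, are standard in non-stationary bandits and reinforcement learning \citep{auer2019,wei2021}. We use such a schedule to hide from the decoy how long it will be played. The rule that aborts a test is a weighted version of the cumulative sum rule of \citet{page1954}.

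\subsection{Notation}
Logarithms are natural unless a base is shown. Throughout,
\[
n=\log T,\qquad \Gamma=\log\log T,\qquad k=\log(2/p),\qquad \alpha=k/n .
\]
The letters $c,C$ denote positive absolute constants that may change between occurrences. We assume that $T$ exceeds an absolute constant. We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. An \emph{aligned block} of length $x$ is an integer interval $[zx,zx+x)$ with $z\in\mathbb Z$.

\section{Problem Setup}

\subsection{Learning Setup}
There are two arms, the reference and the decoy. Before the game, the adversary fixes the reference rewards $r_1,\dots,r_T\in[0,1]$. The player starts on the reference with probability $p/(1+p)$.

In round $t$ the player receives a reward $y_t$ and observes nothing else. On the reference, $y_t=r_t$. On the decoy, the adversary chooses $y_t\in[0,1]$ as a function of the history. The history consists of all earlier arms, rewards and actions, and does not include the player's private coins. The player ends the round with one of two actions:
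\begin{itemize}
\item \textsf{stay} keeps the current arm;
\item \textsf{switch} moves from the reference to the decoy with probability one, and from the decoy to the reference with probability $p$.
\end{itemize}
The minimax regret is
\[
\Reg(T,p)=\inf_{\text{player}}\ \sup_{\text{adversary}}\ \E\sum_{t=1}^T(r_t-y_t).
\]

\subsection{Stateful Policies}
In the stateful policies model, an adversary fixes in advance a reward in $[0,1]$ for every round and action. The learner observes only the reward of the action that it plays. A stateful policy is a known deterministic finite-state machine with a given initial state. Its action depends on its state, and its next state depends on its state and reward. Regret is measured against the best policy in a given class, run from the first round.

\section{Main Result}\label{sec:main}

\subsection{Preparation}
Our algorithm changes arms only through the following operation.

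\begin{definition}[Reset]
A reset plays \textsf{switch} with probability $1/2$ and \textsf{stay} otherwise.
\end{definition}
Whatever the past, the round after a reset is played on the reference with probability at least $p/2$. The rate that we prove is
\begin{equation}\label{eq:rate}
\Psi(T,p)=T\cdot\underbrace{\frac{\sqrt{\log(2/p)}}{\log T}}_{\text{concealment}}\cdot\underbrace{(\log T)^{\alpha/2}}_{\text{timing}} .
\end{equation}

\subsection{Regret Bound}

\begin{theorem}\label{thm:main}
For all sufficiently large $T$ and all $p\in[2/T,1/2]$,
\[
c\,(\log\log T)^{-5}\,\Psi(T,p)\ \le\ \Reg(T,p)\ \le\ C\,(\log\log T)^{36}\,\Psi(T,p).
\]
\end{theorem}

The two factors in \eqref{eq:rate} correspond to two adversaries. The first conceals a small loss in the fluctuations of the reference. The second gives itself away unless the reference is about to rise, and then fails to rise with it. The timing factor is bounded when $\log(1/p)=O(\log T/\log\log T)$. At $p=2/T$ it makes $\Psi$ equal to $T$.

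\begin{corollary}\label{cor:policies}
For any class of stateful policies with at most $N$ states in total, where $4\le N\le T$, there is a bandit algorithm with expected regret at most
\[
C(\log\log T)^{36}\;T\sqrt{\log N}\,(\log T)^{-1+\frac{\log N}{2\log T}} .
\]
\end{corollary}
Both statements are proved in Appendix~\ref{app:main}.

\section{Proof Outline}\label{sec:outline}

\subsection{Operations of the Player}
The player is a hierarchy of \emph{modules}. A module repeatedly runs modules of the level below and adds two operations.

\paragraph{Test:} Occasionally it keeps the arm on which a lower module ended. It requires this arm to beat the player's own recent average reward by a random margin, and abandons the arm once it falls behind. A test has up to $h$ phases of rapidly growing length. Their number is random, so that every phase is allotted the same expected time.

\paragraph{Hand-over:} The module ends on its current arm, either at a random moment or after a test passed with a secretly chosen margin. The level above may then test that arm.

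Suppose the lower modules have regret close to their guarantee. Then the player's own rewards track the reference up to a shift, and the reference passes its tests. If the decoy also passes often, the tests reduce the regret. Otherwise, the hand-over multiplies the probability of ending on the reference. This probability cannot exceed one, so after enough levels the regret is small.

\begin{definition}[Safe strategy]
A strategy for $L$ consecutive rounds is $\delta$-safe if, conditionally on any past, its expected regret is at most $\delta L$ and its last round is played on the reference with probability at least $p/2$.
\end{definition}

\begin{proposition}[Amplification]\label{prop:amp}
Let $m,h$ be positive integers with $mh\le n$. Let $B\ge n$, $L_0\ge B^2$ and $D\in[\Gamma^3,2\Gamma^3)$ be powers of two. Put $\Lambda=e^{1+k/m}$ and $\kappa=\Gamma^{10}\Lambda/m$. Suppose one of the following holds:
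\begin{itemize}
\item[(I)] $h=1$, $\delta_0=1$, and $\eps=\Gamma\sqrt\kappa\le\Gamma^{-5}$;
\item[(II)] $h\ge2$, $m\ge k+\Gamma^{17}$, $B\ge n^3$, $\Gamma^{24}/(h\sqrt m)\le\delta_0\le1$, and $\eps=\Gamma^{-6}\delta_0$.
\end{itemize}
Then any $\delta_0$-safe strategy of length $L_0$ yields a $2\Gamma^5\eps$-safe strategy of length $BL_0(DB^{3h-2})^m$.
\end{proposition}
Here $m$ is the number of levels, $\Lambda$ is the gain in probability per level, and $\kappa$ is the rate of testing. Case (I) handles polynomially small $p$. In case (II), fluctuations of the reference cancel across the phases, which makes the tests more precise.

\subsection{Constructions for the Adversary}
The first adversary resamples the reference one coordinate at a time. It does this so that the law of the observed rewards does not depend on the player's strategy.

\begin{proposition}[Concealment]\label{prop:conceal}
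For $p\in[2/T,1/2]$, we have $\Reg(T,p)\ge cT\sqrt k/n$.
\end{proposition}

The second adversary puts rare rises into the reference at every scale. Its decoy imitates the reference and collapses at chosen ages. The surviving decoys are those that precede a rise, and they usually do not show that rise.

\begin{proposition}[Timing]\label{prop:timing}
If $\log\Gamma/\Gamma\le\alpha\le1$, then $\Reg(T,p)\ge c\,\Gamma^{-5}\,T\,n^{-(1-\alpha)/2}$.
\end{proposition}
Appendix~\ref{app:alg} specifies the algorithm, and Appendix~\ref{app:props} proves the three propositions.

\section{Conclusion}
We determined the minimax regret of the hidden bandit problem jointly in $T$ and $p$, up to a power of $\log\log T$. This fixes the exponent of $\log T$ left open by \citet{feige2017}, and shows that it decreases from $1$ to $0$ as $p$ decreases from a constant to $1/T$. It also extends sublinear regret to classes of stateful policies of nearly linear size.

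\begin{thebibliography}{9}
\bibitem[Auer et~al.(2002)]{auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
\bibitem[Auer et~al.(2019)]{auer2019} P.~Auer, P.~Gajane, and R.~Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. In \emph{COLT}, 2019.
\bibitem[Dekel et~al.(2014)]{dekel2014} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres. Bandits with switching costs: $T^{2/3}$ regret. In \emph{STOC}, 2014.
\bibitem[Drucker(2013)]{drucker2013} A.~Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Transactions on Computation Theory}, 5(3), 2013.
\bibitem[Feige et~al.(2017)]{feige2017} U.~Feige, T.~Koren, and M.~Tennenholtz. Chasing ghosts: Competing with stateful policies. \emph{SIAM Journal on Computing}, 46(1):190--223, 2017. First appeared in 2014 as arXiv:1407.7635.
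\bibitem[Gan(2026)]{gan2026} C.~Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.
\bibitem[Page(1954)]{page1954} E.~S. Page. Continuous inspection schemes. \emph{Biometrika}, 41, 1954.
\bibitem[Qiao and Valiant(2019)]{qiao2019} M.~Qiao and G.~Valiant. A theory of selective prediction. In \emph{COLT}, 2019.
\bibitem[Wei and Luo(2021)]{wei2021} C.-Y. Wei and H.~Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. In \emph{COLT}, 2021.
\end{thebibliography}

\appendix

\section{Limitation and Discussion}
\paragraph{Regret bound}
The two sides of Theorem~\ref{thm:main} differ by a power of $\log\log T$, which we have not optimized. The result is asymptotic and does not give useful numbers at practical horizons.

\paragraph{Adaptive decoys}
Both lower bounds use the adaptivity of the decoy, which is part of the hidden bandit model. They do not transfer to the stateful policies model, whose rewards are oblivious. We therefore do not claim that Corollary~\ref{cor:policies} is tight.

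\section{The Algorithm}\label{app:alg}
Fix parameters as in Proposition~\ref{prop:amp}, and set
\[
K=\frac m\Gamma,\qquad \sigma=\frac{\eps}{\Gamma^6\Lambda},\qquad \pi=\frac{mh}{\Gamma^5DB}\le1,\qquad \mM=\{\eps,2\eps,4\eps,\dots\}\cap[0,\delta_0].
\]
In both cases (I) and (II), substitution gives
\begin{equation}\label{eq:params}
\kappa\le\frac1\Gamma,\quad K\ge\Gamma^{10},\quad \Lambda\le n,\quad \frac1n\le\eps\le\frac{\delta_0}{\Gamma^5},\quad \sigma\eps\ge\frac1B,\quad K\kappa\sigma=\Gamma^3\eps,\quad |\mM|\le2\Gamma .
\end{equation}
Let $L_i=L_0(DB^{3h-2})^i$. When discussing the passage from level $i$ to level $i+1$, we abbreviate
\[
L=L_i,\qquad L'=L_{i+1},\qquad \ell_j=B^{3(j-1)}L,\qquad w_j=B\ell_j\qquad(1\le j\le h).
\]
Thus $L'=Dw_h$, and all these lengths are powers of two.

\paragraph{Tests}
A test has baselines $b_1,\dots,b_h$ and a margin $\mu$. It privately draws $J\in\{0,\dots,h\}$ with
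\[
\Pr(J\ge j)=\kappa L/(h\ell_j)\qquad(1\le j\le h).
\]
It then keeps the current arm for $J$ phases, of lengths $\ell_1,\dots,\ell_J$. Let $j(a)$ be the phase containing the $a$-th round of the test. Put $\omega_a=1/(h\ell_{j(a)})$ and $\omega(\mA)=\sum_{a\in\mA}\omega_a$, so that each phase has weight $1/h$.

Write $y_{(a)}$ for the reward in the $a$-th round. The test is \emph{aborted} as soon as some interval $\mA$ of its rounds satisfies
\[
\sum_{a\in\mA}\omega_a\bigl(y_{(a)}-b_{j(a)}-\mu\bigr)<-\sigma .
\]
It is \emph{passed} if $J=h$ and this never happens.

\paragraph{Modules}
A level-$0$ module is the given safe strategy. A level-$(i+1)$ module with first round $t_0$ privately draws a \emph{guess}. The guess is $\bot$ with probability $1/2$, and is otherwise uniform on $\mM$. The module then repeats the following \emph{step}.
\begin{enumerate}
\item[(a)] Round the index of the step's first round down to a multiple $u$ of $L$. The step is \emph{eligible} if $u-w_h\ge t_0$. In that case, let $b_j$ be the mean of $y_t$ over $[u-w_j,u)$.
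\item[(b)] Run a level-$i$ module with fresh coins.
\item[(c)] Stop with probability $L/(100L')$.
\item[(d)] If the step is eligible, draw $\mu$ uniformly from $\mM$ and run a test. If it is passed, declare a \emph{hit} with probability $\pi$. Stop if there is a hit and $\mu$ equals the guess.
\item[(e)] Stop if the module has played at least $L'$ rounds.
\end{enumerate}
All unspecified actions are \textsf{stay}. We record that
\begin{equation}\label{eq:hit}
\Pr(J=h)\,\pi=\Gamma^5\Lambda L/L' .
\end{equation}

\paragraph{The new strategy}
It runs level-$m$ modules one after another, truncated to $BL_m$ rounds, and performs a reset just before its last round.

\section{Proofs in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Lower bound.}
If $\alpha\le\log\Gamma/\Gamma$, then $n^{\alpha/2}\le\sqrt\Gamma$ and Proposition~\ref{prop:conceal} suffices. Otherwise, use Proposition~\ref{prop:timing} and $k\le n$.

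\paragraph{Upper bound.}
Repeating a $\delta$-safe strategy of length at most $T/n$ gives regret at most $(\delta+1/n)T$. We start from the $1$-safe strategy of length $B^2$ that resets just before its last round.

Suppose first that $k\ge n/\Gamma^4$. Take $h=1$ and $B\in[n,2n)$, and let $m$ be the largest integer with $B^3(DB)^m\le T/n$. Then
\[
m\ge\frac{n-C\Gamma}{\log(DB)},\qquad \log(DB)\le\Gamma+3\log\Gamma+2 .
\]
Hence $k/m\le\alpha\Gamma+3\log\Gamma+C$ and $\kappa\le C\Gamma^{14}n^{\alpha-1}$. Case (I) of Proposition~\ref{prop:amp} gives regret at most
\[
C\Gamma^6\sqrt\kappa\,T\le C\Gamma^{13}n^{(\alpha-1)/2}T\le C\Gamma^{15}\Psi(T,p).
\]
If the condition $\Gamma\sqrt\kappa\le\Gamma^{-5}$ fails, this bound is trivially true.

Now suppose that $k<n/\Gamma^4$. Take $m=\lceil k+\Gamma^{17}\rceil$, $h=\lfloor n/(m\Gamma^3)\rfloor\ge2$ and $B\in[n^3,2n^3)$. Apply case (II) repeatedly until $\delta_0<\Gamma^{24}/(h\sqrt m)$. Each application multiplies $\delta_0$ by $2/\Gamma$, and multiplies the length by at most $e^{Cmh\Gamma}\le e^{Cn/\Gamma^2}$. At most $\Gamma$ applications are needed, so the final length is at most $T/n$. The regret is at most $C\Gamma^{27}T\sqrt m/n\le C\Gamma^{36}\Psi(T,p)$. \qed

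\subsection{Proof of Corollary~\ref{cor:policies}}
Set $p=2/N$, and let $r_t$ be the rewards of the best policy. Implement a reset by drawing a uniformly random pair consisting of a policy and one of its states. Implement \textsf{stay} by continuing to follow the current policy. Start from an arbitrary pair.

Say that the player is on the reference if the latest draw was the best policy in its true state. Every reset achieves this with probability at least $p/2$, and then $y_t=r_t$ until the next reset. Otherwise $y_t$ is a function of the history, in which we include the draws. The proof of the upper bound uses no other property of the arms. \qed

\section{Proofs in Section~\ref{sec:outline}}\label{app:props}

\subsection{Amplification (Proposition~\ref{prop:amp})}
Fix a deterministic adversary, and extend the game outside $[1,T]$ with zero rewards. Every statement about a module is conditional on all that precedes it.

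\subsubsection{Lengths of modules}
\begin{lemma}\label{lem:length}
A level-$i$ module has length at most $2L_i$ and expected length at least $L_i/4$. Within a level-$(i+1)$ module, given the past at any stopping time, the expected number of steps beginning in the next $x\ge L$ rounds is at most $12x/L$.
\end{lemma}
\begin{proof}
The first claim holds for $i=0$. Assume it for $i$. The level-$i$ modules beginning in $x$ given rounds fit into $x+2L$ rounds, and each has conditional expected length at least $L/4$. This proves the second claim.

A level-$(i+1)$ module has length at most $L'+2L+2\ell_h\le2L'$, so it has at most $8L'/L$ steps in expectation. It therefore stops in (c) with probability at most $0.08$. It stops in (d) with probability at most $1/2$. Otherwise its length is at least $L'$.
\end{proof}

\subsubsection{Fluctuations of the reference}
Fix a level $i$. For a multiple $u$ of $L$, let $\bar r_j(u)$ be the mean of $r$ over $[u-w_j,u)$. Define
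\[
\mN_\mu(u)=\max_{0\le o\le3L}\ \max_{\mA}\Bigl\{\Bigl|\sum_{a\in\mA}\omega_a\bigl(r_{u+o+a}-\bar r_{j(a)}(u)\bigr)\Bigr|-\mu\,\omega(\mA)\Bigr\},\qquad
Q_i(u)=\sup_{0<\mu\le\delta_0}\mu\,\mN_\mu(u).
\]
Here $\mA$ ranges over the intervals, possibly empty, of rounds of a full test. The offset $o$ covers every time at which the test of a step with grid point $u$ can begin. We extend functions of $u$ to all rounds by making them constant on $[u,u+L)$.

The regret that we allow for these fluctuations is
\[
U_i(t)=\frac{\Gamma\kappa}{\eps}\sum_{0\le l<i}\frac1{L_{l+1}}\sum_{|t'-t|\le3L_{l+1}}Q_l(t') .
\]

\begin{lemma}\label{lem:energy}
For $i\le m$, the mean of $U_i$ over any interval of length at least $L_i$ is at most $\eps/8$.
\end{lemma}
\begin{proof}
Let $\Av$ denote the mean over the union of the aligned $L_i$-blocks within distance $3L_i$ of the interval. The mean in question is at most $C(\Gamma\kappa/\eps)\sum_{l<i}\Av Q_l$. We show that the last sum is at most $C$ in case (I), and at most $C\delta_0\sqrt m/h$ in case (II). In both cases the mean is then at most $C\eps/\Gamma$.

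\emph{Energies.} Let $P_x$ replace a sequence by its means over aligned blocks of length $x$. For phase $j$ of level $l<i$, put
\[
\mE_{l,j}=\Av\bigl(P_{\ell_j/B}\,r-P_{B^2\ell_j}\,r\bigr)^2,
\]
except that $\mE_{i-1,h}=1$. For every other pair we have $B^2\ell_j\le L_i$. Listed over all levels and phases, the lengths $\ell_j$ grow by factors of at least $B$. Hence each dyadic scale lies in at most three of the ranges $[\ell_j/B,B^2\ell_j)$. Orthogonality of the projections $P_x-P_{2x}$ gives
\begin{equation}\label{eq:totalenergy}
\sum_{l,j}\mE_{l,j}\le4 .
\end{equation}

Fix $l$, and let $V_j(u)\le1$ be the mean of $(P_{\ell_j/B}r-\bar r_j(u))^2$ over $[u,u+5\ell_j)$. For all but a $C/B$ fraction of grid points $u$, the interval $[u-w_j,u+5\ell_j)$ lies in one aligned block of length $B^2\ell_j$. For such $u$, put $\varphi=P_{\ell_j/B}r-P_{B^2\ell_j}r$. Jensen's inequality gives
\[
V_j(u)\le C\Bigl(\operatorname*{mean}_{[u,u+5\ell_j)}\varphi^2+\operatorname*{mean}_{[u-w_j,u)}\varphi^2+B^{-2}\Bigr).
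\]
Averaging over $u$, and using $V_j\le1$ for the exceptional pair, we obtain
\begin{equation}\label{eq:localenergy}
\Av V_j\le C(\mE_{l,j}+1/B).
\end{equation}
We will also use that replacing $r$ by $P_{\ell_j/B}r$ changes a sum over an interval by at most $2\ell_j/B$.

\emph{Case (I).} Since $|x|-\mu\le x^2/(4\mu)$, we have $\mN_\mu\le5V_1/(4\mu)+2/B$. Thus $Q_l\le2V_1+2/B$. Now use \eqref{eq:totalenergy}, \eqref{eq:localenergy} and $m\le B$.

\emph{Case (II).} Here we use $Q_l\le\delta_0\mN_0$. The first and last phases met by $\mA$ each contribute at most $(\max_j\sqrt{5V_j}+2/B)/h$.

Every other phase met by $\mA$ is complete and has $2\le j\le h-1$. It is displaced from $[u,u+\ell_j)$ by at most $\ell_j/B$. It therefore contributes $F_j(u)/h$, up to an error $1/(Bh)$, where
\[
F_j(u)=\operatorname*{mean}_{[u,u+\ell_j)}r-\bar r_j(u).
\]
The function $F_j$ varies by at most $2/B$ on an aligned block of length $\ell_j/B$. Its mean on an aligned block of length $B^2\ell_j$ is at most $2/B$ in absolute value. So $M_j=(P_{\ell_j/B}-P_{B^2\ell_j})F_j$ is within $4/B$ of $F_j$, and $|M_j|\le\sqrt{5V_j}+6/B$.

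Since $B^2\ell_j=\ell_{j+1}/B$, the functions $M_{h-1},\dots,M_2$ are martingale differences under $\Av$. Doob's $L^2$ inequality gives
\[
\Av\mN_0\le\frac Ch\Bigl(\sum_j(\mE_{l,j}+1/B)\Bigr)^{1/2}+\frac CB .
\]
Sum over $l$, using Cauchy--Schwarz, \eqref{eq:totalenergy} and $mh\le B$. The result is at most $C\sqrt m/h$.
\end{proof}

\subsubsection{The induction}
Put $\Phi_i(q)=\delta_0\min\{1,(e^kq/\Lambda^i)^{1/K}\}$.

\begin{lemma}\label{lem:induction}
Let $i\le m$, and let $q$ be the probability that the last round of a level-$i$ module is played on the reference. Then $q>0$ and
\[
\E\sum_{t\in\text{\rm module}}\bigl(r_t-y_t-U_i(t)-i\Gamma\kappa\sigma-\Phi_i(q)\bigr)\le0 .
\]
\end{lemma}

\begin{proof}
For $i=0$ we have $q\ge p/2=e^{-k}$, and the claim follows from safety. Assume it for $i<m$, and consider a level-$(i+1)$ module with probability $q$.

Index the steps by $s$, and let $\E_s$ denote expectation given the past at the start of step $s$. The level-$i$ module of this step has length $\tau_s$, and ends on the reference with conditional probability $q_s$. Let $u_s$ be the step's grid point, and $Q_s=Q_i(u_s)$. For quantities indexed by steps, write
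\[
\av F=\frac L{L'}\,\E\sum_sF_s .
\]
A step has conditional expected length at most $2L+\kappa L$, so Lemma~\ref{lem:length} gives $1/12\le\av1\le8$. Rule (c) gives $\av{q_s}\le100q$, and in particular $q>0$. Define
\[
\delta=\Phi_{i+1}(q),\qquad d_s=\Phi_i(q_s)-\delta,\qquad \eta=\kappa\bigl(\av Q/\eps+\sigma\bigr).
\]

For rounds of the module, let
\[
g_t=r_t-y_t-U_i(t)-i\Gamma\kappa\sigma-\delta ,
\]
and let $g_t=0$ elsewhere. By induction, the sum of $g$ over the lower module of step $s$ has conditional mean at most $d_s\E_s\tau_s$. Since $m\Gamma\kappa\sigma=\Gamma^5\eps\le1$, Lemma~\ref{lem:energy} shows that $|g|$ has mean at most $4$ on any interval of length at least $L$.

By Lemma~\ref{lem:length}, each grid point is used by at most $12$ steps in expectation. Hence $U_{i+1}(t)-U_i(t)\ge\Gamma\kappa\av Q/(12\eps)$ for every round $t$ that the module can contain. Suppose, for a contradiction, that the lemma fails at level $i+1$. Then
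\begin{equation}\label{eq:fail}
\frac1{L'}\,\E\sum_tg_t>\frac{\Gamma\eta}{48}.
\end{equation}

\paragraph{Part 1: the cost of a test.}
For an eligible step, let $\bar g_{s,j}$ be the mean of $g$ over $[u_s-w_j,u_s)$. For other steps, set $\bar g_{s,j}=0$. Put
\[
Y_s^+=\frac1h\sum_j(\bar g_{s,j}-\eps/8)_+,\qquad Y_s^-=\frac1h\sum_j(\bar g_{s,j})_- .
\]
For eligible steps, Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:baseline}
\bar g_{s,j}\ \le\ \bar r_j(u_s)-b_j-i\Gamma\kappa\sigma-\delta\ \le\ \bar g_{s,j}+\eps/8 .
\end{equation}
The abort rule overshoots by at most $2/L_0\le\sigma$. Thus every played interval $\mA$ of a test has $\sum_{\mA}\omega_a(y_{(a)}-b_{j(a)}-\mu)\ge-2\sigma$. Write
\[
r-y=(r-\bar r_j)+(\bar r_j-b_j)-\mu-(y-b_j-\mu).
\]
Using \eqref{eq:baseline}, $\mN_{\eps/4}(u_s)\le4Q_s/\eps$ and $\mu\ge\eps$, we get
\begin{equation}\label{eq:test}
\sum_{a\in\mA}\omega_ag_{(a)}\le\frac{4Q_s}\eps+Y_s^++2\sigma-\frac\mu2\,\omega(\mA).
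\end{equation}
The adversary does not see $J$, and $\Pr(J\ge j(a))=\kappa L\omega_a$. So the expected sum of $g$ over any range of phases equals $\kappa L$ times the expected $\omega$-weighted sum over those phases given $J=h$. Both sums end at an abort. We can therefore apply \eqref{eq:test} to any range of phases.

Let $\Theta$ be the expected sum of the margins of all hits declared in rule (d) of this module. A passed test has total weight one. By \eqref{eq:hit} and $\kappa/(\Gamma^5\Lambda)=\Gamma^4/K$,
\begin{equation}\label{eq:account}
\frac1{L'}\,\E\sum_tg_t\le\av{d\tau/L}+\kappa\av{Y^+}+C\eta-\frac{\Gamma^4}{2K}\,\Theta .
\end{equation}

\paragraph{Part 2: the baselines are not too low.}
Let $g^{(j)}$ equal $g$, except that it is zero in phases $j+1,\dots,h$ of this module's tests. Define
\[
\beta_s=2(d_s)_++\kappa\bigl(4Q_s/\eps+Y_s^++2\sigma\bigr),\qquad G_j(u)=\operatorname*{mean}_{[u-w_j,u)}g^{(j)} .
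\]
Let $\xi_s$ be the sum of $g^{(j)}$ over step $s$. By Part 1, $\E_s\xi_s\le L\beta_s$.

Let $x_s\le4\ell_j$ be the number of rounds of step $s$ before phase $j+1$. Then $|\xi_s|\le4\max\{x_s,L\}$, so $\xi_s^2\le C\ell_j(x_s+L)$. By Lemma~\ref{lem:length}, the expected sum of $\xi_s^2$ over the steps beginning in a fixed window $[u-w_j,u)$ is at most $C\ell_jw_j$. Steps that straddle the ends of the window contribute at most $C\ell_j$ to the window sum. Orthogonality of martingale differences now gives
\[
G_j(u)\le\frac L{w_j}\sum_{s\text{ begins in }[u-w_j,u)}\beta_s+\zeta_j(u),\qquad \E\,\zeta_j(u)^2\le\frac CB .
\]
Each step begins in exactly $w_j/L$ of these windows, and at most $CL'/L$ windows can meet the module. With $(x-\eps/8)_+\le2x^2/\eps$ and $1/(B\eps)\le\sigma$, we obtain
\begin{equation}\label{eq:windows}
\frac L{L'}\sum_u\E\bigl(G_j(u)-\eps/8\bigr)_+\le\av\beta+C\sigma,\qquad
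\frac L{L'}\sum_u\E\,G_j(u)_+\le\av\beta+\frac C{\sqrt B}.
\end{equation}

For an eligible step, $\bar g_{s,j}=G_j(u_s)$ unless the step begins within $2w_j$ rounds after the end of a test with $J>j$. By Lemma~\ref{lem:length}, the indicator of this exception has $\av\cdot\le Cw_j/\ell_{j+1}=C/B^2$ for $j<h$. For $j=h$ there is no exception. Moreover, $G_j(u)$ is determined before round $u$. So, for any function with $0\le f(x)\le|x|$, Lemma~\ref{lem:length} gives
\begin{equation}\label{eq:transfer}
\av{f(\bar g_{s,j})}\le\frac{12L}{L'}\sum_u\E f(G_j(u))+\frac C{B^2}.
\end{equation}
Thus $\av{Y^+}\le C(\av\beta+\sigma)$. Also $\av\beta\le2\av{d_+}+\kappa\av{Y^+}+C\eta$ by definition. Since $\kappa\le1/\Gamma$, it follows that
\begin{equation}\label{eq:beta}
\kappa\av{Y^+}\le\av\beta\le C\bigl(\av{d_+}+\eta\bigr).
\end{equation}

\paragraph{Part 3: consequences of failure.}
Combining \eqref{eq:fail}, \eqref{eq:account} and \eqref{eq:beta} gives
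\begin{equation}\label{eq:tight}
c\Gamma\eta+\frac{\Gamma^4}{2K}\Theta+\frac14\av{d_-}<C\av{d_+}.
\end{equation}
If $\delta=\delta_0$, then $d_s\le0$ for all $s$, which contradicts \eqref{eq:tight}. So $\delta<\delta_0$, and
\[
d_s\le\delta\,(z_s^{1/K}-1),\qquad\text{where } z_s=\Lambda q_s/q\quad\text{and}\quad\av z\le100\Lambda\le100n .
\]
Call a step \emph{rich} if $z_s>1/2$, and let $\gamma=\av{\mathbf 1\{\text{rich}\}}$. Every other step has $d_s\le-\delta/(2K)$. The tangent to $z^{1/K}$ at $z=n^2$ gives $z^{1/K}-1\le C(\Gamma+z/n^2)/K$. Consequently,
\[
\av{d_+}\le\frac{C\delta}K\Bigl(\gamma\Gamma+\frac1n\Bigr),\qquad \av{d_-}\ge\frac\delta{2K}\Bigl(\frac1{12}-\gamma\Bigr).
\]
Inequality \eqref{eq:tight} now forces $\gamma\ge\Gamma^{-2}$, $\Theta\le C\delta/\Gamma^3$ and $\eta\le C\delta/K$. By $K\kappa\sigma=\Gamma^3\eps$ and \eqref{eq:beta}, it also follows that
\begin{equation}\label{eq:conseq}
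\delta\ge c\Gamma^3\eps,\qquad \av Q\le\frac{C\delta\sigma}{\Gamma^3},\qquad \av\beta\le\frac{C\delta\Gamma}K .
\end{equation}

\paragraph{Part 4: the reference passes its tests.}
Apply Part 1 to phases $j+1,\dots,h$, and use \eqref{eq:fail}. This gives
\[
\frac L{L'}\sum_u\E\,G_j(u)=\frac1{L'}\,\E\sum_tg_t^{(j)}\ge-\av\beta .
\]
Together with the second bound in \eqref{eq:windows}, this controls the negative parts of $G_j$. By \eqref{eq:transfer} and \eqref{eq:conseq},
\[
\av{Y^-}\le C\Bigl(\frac{\delta\Gamma}K+\frac1{\sqrt B}\Bigr)\le\frac C{\Gamma^3}\max\Bigl\{\sigma,\frac\delta h\Bigr\}.
\]
In case (I), the last inequality uses $K\ge\Gamma^{10}$ and $B^{-1/2}\le\eps\le C\delta/\Gamma^3$. In case (II), it uses $\sigma\ge c\delta_0\Gamma^{-12}$, $\Gamma/K\le\Gamma^{-15}$ and $B^{-1/2}\le\delta_0\Gamma^{-15}$.

Call a step \emph{clean} if it is eligible, $Q_s\le\delta\sigma/8$, and $Y_s^-\le\max\{\sigma/2,\delta/(4h)\}$. This is determined at the start of the step. By Lemma~\ref{lem:length}, $\av{\mathbf 1\{\text{not eligible}\}}\le C/D$. Markov's inequality therefore gives
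\[
\av{\mathbf 1\{\text{not clean}\}}\le C/\Gamma^3 .
\]
By \eqref{eq:conseq}, there is a margin $\mu^*\in\mM\cap(\delta/4,\delta/2]$. In a clean step $\mN_{\delta/4}(u_s)\le\sigma/2$. So \eqref{eq:baseline} gives, for every interval $\mA$,
\[
\sum_{a\in\mA}\omega_a\bigl(r_{(a)}-b_{j(a)}-\mu^*\bigr)\ge-\frac\sigma2+\sum_{a\in\mA}\omega_a\Bigl(\bar g_{s,j(a)}+\frac\delta4\Bigr)\ge-\sigma .
\]
Indeed, the last sum is at least $-Y_s^-$, and it is nonnegative if $Y_s^-\le\delta/(4h)$. Hence, in a clean step, a test of the reference with margin $\mu^*$ is never aborted.

\paragraph{Part 5: the contradiction.}
Consider the module conditioned on the guess $\bot$, and write $\av\cdot_\bot$ for the corresponding averages. The guess is private and only affects stopping. Thus, under a guess $\mu$, the module has the law of this process stopped at its first hit with margin $\mu$. For nonnegative quantities, $\av F\le\av F_\bot\le2\av F$.

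Under $\bot$, a hit with margin $\mu^*$ occurs with probability at most $2\Theta/\mu^*\le C/\Gamma^3$. By Lemma~\ref{lem:length}, the indicator of the steps that follow such a hit has $\av\cdot_\bot\le C/\Gamma^3$. Call a step \emph{useful} if it is rich, clean, and not preceded by such a hit. Then
\[
\av{\mathbf 1\{\text{useful}\}}_\bot\ge\Gamma^{-2}-C\Gamma^{-3}\ge\tfrac12\Gamma^{-2}.
\]

Consider a useful step. Its lower module ends on the reference with probability $q_s\ge q/(2\Lambda)$. Rule (c) then lets the step continue with probability at least $1/2$, and the margin is $\mu^*$ with probability at least $1/(2\Gamma)$. Given these events, Part 4 and \eqref{eq:hit} show that a hit occurs with probability $\Gamma^5\Lambda L/L'$.

Such a hit is the first with margin $\mu^*$, so these events are disjoint over steps. Under the guess $\mu^*$, which has probability at least $1/(4\Gamma)$, each of them ends the module on the reference. Therefore
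\[
q\ge\frac1{4\Gamma}\cdot\frac1{2\Gamma^2}\cdot\frac q{2\Lambda}\cdot\frac12\cdot\frac1{2\Gamma}\cdot\Gamma^5\Lambda=\frac{\Gamma q}{64}.
\]
This is impossible for large $T$.
\end{proof}

\paragraph{Completing the proof of Proposition~\ref{prop:amp}.}
We have $\Phi_m(q)\le\delta_0e^{-m/K}=\delta_0/n\le\eps$ and $m\Gamma\kappa\sigma=\Gamma^5\eps$. Apply Lemma~\ref{lem:induction} to each level-$m$ module that begins in the $BL_m$ rounds, and bound $U_m$ by Lemma~\ref{lem:energy}. Truncating the last module and inserting the reset change the regret by at most $2L_m+1$. The expected regret per round is thus at most $\Gamma^5\eps+2\eps+C/B\le2\Gamma^5\eps$. The reset gives the required probability for the last round. \qed

\subsection{Concealment (Proposition~\ref{prop:conceal})}
Notation introduced in this subsection and the next is local to each. In both, we describe the player by its conditional probability of switching, given its past actions and rewards. It suffices to construct a randomized adversary, since its coins can then be fixed by averaging.

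\paragraph{A Gaussian process.}
Let $d=\lfloor\log_2T\rfloor+1$, and let $\mathrm{par}(t)$ be $t$ with its lowest nonzero binary digit removed. Take independent standard Gaussians $\xi_1,\dots,\xi_T,\zeta$. Following \citet{dekel2014}, set
\[
x_0=0,\qquad x_t=x_{\mathrm{par}(t)}+\xi_t/\sqrt d .
\]
Let $P$ be the law of $x=(x_1,\dots,x_T)$. Each coordinate has variance at most one. For $0\le t\le T$, define
\[
\theta_t=\frac1{\sqrt d}\sum_{u:\ \mathrm{par}(u)\le t<u\le T}\xi_u,\qquad Z_t=\theta_t+\sqrt{1-\operatorname{Var}\theta_t}\;\zeta .
\]
The sum has at most one term for each position of the lowest nonzero digit. Hence $\operatorname{Var}\theta_t\le1$, and $Z_t$ is a standard Gaussian.

The decreasing path $u,\mathrm{par}(u),\dots,0$ passes from above $t$ to at most $t$ exactly once if $u>t$, and never otherwise. So
\[
\operatorname{Cov}(x_u,Z_t)=\mathbf 1\{u>t\}/d .
\]
Let $x_{-t}$ be $x$ without its $t$-th coordinate. It follows that $(Z_{t-1},x_{-t})$ and $(Z_t,x_{-t})$ have the same law.

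Choose $z\ge1$ with $\Pr(\zeta\in[z,z+1])=p/4$. Then $c\sqrt k\le z\le C\sqrt k$. Define probability densities with respect to $P$ by
\[
\rho_t(x)=\frac9{10}+\frac1{10}\cdot\frac{\Pr(Z_t\in[z,z+1]\mid x)}{p/4}.
\]
They have three properties:
\begin{enumerate}
\item[(i)] $\rho_{t-1}P$ and $\rho_tP$ have the same marginal on $x_{-t}$;
\item[(ii)] $p\rho_t\le0.85$ and $\rho_t\ge0.9$;
\item[(iii)] $\rho_T=1$.
\end{enumerate}

\paragraph{The adversary.}
Draw $x$ from $\rho_0P$, and fix $r_t=(1+\sin x_t)/2$ for all $t$. Given the player's actions, define functions $\phi_t$ on $\mathbb R^T$ by
\[
\phi_1=\frac p{1+p}\rho_0,\qquad
\phi_{t+1}=\begin{cases}\phi_t&\text{if round $t$ ends with \textsf{stay}},\\ p(\rho_t-\phi_t)&\text{if round $t$ ends with \textsf{switch}}.\end{cases}
\]
By (ii), $0\le\phi_t\le0.85$.

The adversary keeps a working copy of $x$. If round $t$ is played on the decoy, it resamples coordinate $t$ of this copy from the conditional law of the measure $(\rho_t-\phi_t)P$ given the other coordinates. It then pays $(1+\sin x_t)/2$. On the reference, the copy is unchanged and the reward is given by the same formula.

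\paragraph{The observed law.}
Fix a sequence of $t-1$ actions. Let $\Pi(x_1,\dots,x_{t-1})$ be the product of the player's probabilities for these actions. We claim that, after the reward of round $t$, the joint density of these actions and the working copy is $\Pi\phi_t$ on the reference and $\Pi(\rho_t-\phi_t)$ on the decoy.

Before round $t$, the two densities are $\Pi\phi_t$ and $\Pi(\rho_{t-1}-\phi_t)$. For $t=1$ this is the initial distribution. For $t>1$ it follows from the claim for $t-1$ and the recursion for $\phi_t$. By (i), the measures $(\rho_{t-1}-\phi_t)P$ and $(\rho_t-\phi_t)P$ have the same marginal on $x_{-t}$. Since $\Pi$ does not depend on $x_t$, resampling gives the claim for $t$.

Take $t=T$, and sum over arms and action sequences. By (iii), the final working copy has law $P$. The player's expected total reward is therefore exactly $T/2$.

\paragraph{The reference.}
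In the original Gaussian model, $x_t$ is $Z_0/d$ plus an independent centered Gaussian of variance $v_t\le1$. So $\E[\sin x_t\mid Z_0]=e^{-v_t/2}\sin(Z_0/d)$. Since $z+1\le d$ for large $T$,
\[
\E r_t-\frac12=\frac{e^{-v_t/2}}{20}\,\E\bigl[\sin(Z_0/d)\bigm|Z_0\in[z,z+1]\bigr]\ge\frac{c\sqrt k}n .
\]
Summing over $t$ proves the proposition. \qed

\subsection{Timing (Proposition~\ref{prop:timing})}
Fix a player, and set
\[
w=\lfloor\log_2(n/\Gamma^3)\rfloor,\quad G=\Bigl\lceil\frac{\log_2T}w\Bigr\rceil,\quad d=Gw,\quad M=\Bigl\lfloor\frac G{2w}\Bigr\rfloor,\quad \lambda=2^{2-\alpha w},\quad A=\frac1{8\Gamma\sqrt{\lambda d}} .
\]
For large $T$, we have $M\ge cd/\Gamma^2$, $2^w\le M/16$, and $1/d\le\lambda\le\min\{1/4,\,8\Gamma^3n^{-\alpha}\}$.

\paragraph{The reference.}
Give each aligned block $I$ of length $1,2,\dots,2^{d-1}$ an independent bit $\xi_I\sim\mathrm{Bernoulli}(\lambda)$. Let $r_t$ be
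\[
\frac12+A\Bigl(\sum_{I\ni t}\xi_I-\lambda d\Bigr),
\]
clipped to $[0,1]$. Call $t$ \emph{typical} if $r_t\in[1/4,3/4]$. By Bernstein's inequality, each round is atypical with probability at most $2e^{-\Gamma}=2/n$.

\paragraph{Runs and their profiles.}
A \emph{run} is a maximal sequence of rounds with no switch between them. Its rounds have \emph{ages} $1,2,\dots$. Given the past, each run is on the reference with probability at most $p$, and on the decoy with probability at least $1/2$.

The adversary will sometimes \emph{query} the bit of a future block. A bit is \emph{exposed} if its block has begun or it has been queried. Just before a run, condition on the history, the adversary's past coins and the exposed bits. The unexposed bits remain independent $\mathrm{Bernoulli}(\lambda)$ variables.

Let $S(a)$ be the conditional probability that the run would reach age $a$ if it were on the reference. Put
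\[
W_j=2^jS(2^j)\quad(0\le j\le d),\qquad H=p\max_jW_j,\qquad \overline W_j=\max\{H,W_0,\dots,W_j\}.
\]
Then $W_0=1$ and $W_{j+1}\le2W_j$. The expected number of rounds that the run spends on the reference is at most
\begin{equation}\label{eq:reftime}
p\sum_{j=0}^dW_j\le(d+1)H .
\end{equation}
Call the run \emph{small} if $H\le1/(d+1)$, and \emph{large} otherwise.

\paragraph{Targets.}
Consider a large run. For $1\le b\le G$, \emph{band} $b$ consists of the ages in $(2^{(b-1)w},2^{bw}]$. Its \emph{growth} is $\log_2(\overline W_{bw}/\overline W_{(b-1)w})\in[0,w]$. The growths sum to
\[
\log_2\frac{\min\{1,H\}}p\ge\alpha\log_2T-\log_2(2d+2)\ge G(\alpha w-1).
\]
Hence at least $G/w\ge2M$ bands have growth at least $\alpha w-2=\log_2(1/\lambda)$. Select the first $2M$ of them.

In a selected band $b$, choose $j\in((b-1)w,bw]$ with $W_j=\overline W_{bw}$. The growth is at least two, so $j\ge2$. The band's \emph{target} is an aligned block $I$ of length $2^{j-2}$ whose ages lie in $(2^{j-1},2^j]$. The target is \emph{fresh} if its bit is unexposed when the run begins, and \emph{stale} otherwise.

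\paragraph{The decoy.}
Within a run, the decoy may \emph{die}, after which it pays zero until the run ends. In a small run it is dead from the start. In a large run it is alive at age one with probability $H/\overline W_0$. On entering band $b$, a live decoy survives with probability $\overline W_{(b-1)w}/\overline W_{bw}$.

If the band has a fresh target $I$, this probability is at most $\lambda$. The adversary then queries $\xi_I$, and the decoy survives only if $\xi_I=1$. An independent coin supplies the remaining factor. In all other bands, survival is decided by an independent coin.

A live decoy pays according to the formula for $r_t$, with the bits of the run's fresh targets replaced by independent $\mathrm{Bernoulli}(\lambda)$ copies. This displayed sequence has the conditional law of the reference, and is independent of the variables that decide survival. Hence, in a large run on the decoy, for every age $a$ in band $b$,
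\begin{equation}\label{eq:alive}
\Pr(\text{age $a$ is reached with the decoy alive})=S(a)\,H/\overline W_{bw}.
\end{equation}
Summing over dyadic ranges of ages, such a run has at most $(d+1)H$ live rounds in expectation.

Let $\Sigma$ be the expected sum of $H$ over the large runs on the decoy, and let $\mathsf{Dead}$ be the expected number of dead rounds. By \eqref{eq:reftime}, a small run has at most one reference round in expectation, while it has a dead round with probability at least $1/2$. The large runs have at most $2(d+1)\Sigma$ reference rounds in expectation. Counting all rounds gives
\begin{equation}\label{eq:count}
T\le3\,\mathsf{Dead}+3(d+1)\Sigma .
\end{equation}

\paragraph{Each fresh target causes regret.}
From now on we consider only large runs on the decoy. Call a round \emph{cheated} if the decoy is alive, the round lies in a fresh target, and the displayed copy of that target's bit is $0$. The true bit is then $1$.

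By \eqref{eq:alive}, a target with index $j$ is played in full with the decoy alive with probability at least $H2^{-j}$. So every target, fresh or stale, contains at least $H/4$ live rounds of the run in expectation.

The choice of $j$ gives $W_{j-1}\le W_j$, that is, $S(2^{j-1})\le2S(2^j)$. For a fresh target, reaching age $2^{j-1}$ is independent of its displayed bit. On the displayed sequence, the probability of reaching age $2^j$ with this bit equal to $1$ is therefore at most
\[
\lambda S(2^{j-1})\le S(2^j)/2 .
\]
Thus every fresh target yields at least $H/8$ cheated rounds in expectation.

\paragraph{Few targets are stale.}
For a block $I$, let $\widehat I$ be the interval of length $4|I|$ with the same last round as $I$. Let $Z_t$ count the blocks $I$ that are queried at some time in the game and satisfy $t\in\widehat I$.

A run makes its query in band $b$ with probability at most $H2^{-(b-1)w}$, and then $|\widehat I|\le2^{bw}$. It has $2M$ targets, so
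\[
\E\sum_tZ_t\le2M2^w\Sigma .
\]

Let $z$ be the number of stale targets among the last $M$ targets of a run. This number is determined before the run begins. Each such target $I$ has been queried, and $\widehat I$ contains the run's first $M$ targets. Those contain at least $MH/4$ rounds of the run in expectation. Since runs are disjoint,
\[
\E\sum_tZ_t\ge\frac M4\,\E\sum_{\text{runs}}zH .
\]
Comparing the two displays gives $\E\sum_{\text{runs}}zH\le8\cdot2^w\Sigma\le M\Sigma/2$. So the expected number $\mathsf{Cheated}$ of cheated rounds satisfies
\[
\mathsf{Cheated}\ge\frac18\,\E\sum_{\text{runs}}(M-z)H\ge\frac{M\Sigma}{16}.
\]

\paragraph{The regret.}
By \eqref{eq:count} and $M\ge cd/\Gamma^2$, we have $\mathsf{Dead}+\mathsf{Cheated}\ge cT/\Gamma^2$. A live decoy only replaces bits whose true value is $1$, so $y_t\le r_t$ in every round. In a typical round that is dead or cheated, $r_t-y_t\ge A$. The expected regret is therefore at least
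\[
A\Bigl(\frac{cT}{\Gamma^2}-\frac{2T}n\Bigr)\ge c\,\Gamma^{-5}\,T\,n^{-(1-\alpha)/2}.
\]
This proves the proposition. \qed

\end{document}
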